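# Expected Shortfall Model Averaging by Tail Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage model averaging forecasts expected shortfall (ES) by regressing a skewed pseudo response on candidate models. A Huber loss has been suggested for heavy tails, with the choice of its parameter under misspecification left open. We show that validation can choose this parameter, but that one parameter per model is not enough. We instead give each block of predictors its own data-driven truncation level.

The setting is i.i.d. data, a bounded value-at-risk, nested linear models with a regular design, and a sufficiently accurate first stage. For localized bases, we determine the minimax risk up to constants for every tail index $\alpha\in(1,2)$ and every monotone, summable approximation profile whose risk is at most $(\log n)^{-3}$. One procedure attains it without knowing the index or the profile. If the tail quantiles are $r$-Hölder on $[0,1]^d$ relative to their size, the usual rate $n^{-2r/(2r+d)}$ survives infinite variance whenever $\alpha>(2r+d)/(r+d)$. Over the corresponding approximation class, convex combinations of piecewise polynomial Huber fits are polynomially slower in the worst case, even with oracle weights and parameters.

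*Keywords:* Asymptotic optimality; Heavy tails; Huber regression; Minimax adaptation; Tail risk

## 1 Introduction

Expected shortfall is valued because it responds to very large losses. The same feature makes it hard to forecast. A few observations can dominate the fitted model, yet discarding them removes part of the quantity being estimated.

Let $Y$ be a return and $Q_u(X)$ its conditional $u$-quantile given predictors $X$. For a fixed $\tau\in(0,1)$, the value-at-risk (VaR) and ES are
$$q(X)=Q_\tau(X),\qquad e(X)=\frac1\tau\int_0^\tau Q_u(X)\,du .$$
Barendse (2020) estimates $q$ first and then regresses a pseudo response on the predictors. Wu, Zhang and Zeng (2026) introduce model averaging into both stages and prove asymptotic optimality under bounded fourth moments. Their Remark 2 suggests the Huber second stage of He, Tan and Zhou (2023) for heavy tails. It leaves open how to select the Huber parameter when the models are misspecified.

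The standard approach uses one robustification parameter $\gamma$ per fit (Sun, Zhou and Fan, 2020; He et al., 2023; Yu et al., 2025). Suppose that the tail index is $\alpha\in(1,2)$, and put $a=1-1/\alpha$. With $p$ regressors, balancing the bias $\gamma^{1-\alpha}$ against the stochastic error $\gamma^{1-\alpha/2}(p/n)^{1/2}$ gives an error $(p/n)^a$. If the approximation error is $p^{-s}$, the resulting squared risk is
$$n^{-2as/(s+a)}. \tag{1}$$
This is slower than both the finite-variance rate $n^{-2s/(2s+1)}$ (Stone, 1982) and the rate $n^{-2a}$ for a single mean (Devroye et al., 2016).

We show that this compounding is avoidable. The truncation bias is itself a function of the predictors. If a small model captures most of it, the largest losses need only enter that model, and the remaining coefficients can be fitted to heavily truncated data.

The paper makes three contributions.

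1. We propose a rule that chooses how deep into the tail each block of predictors should look. It satisfies an oracle inequality under a first-moment condition, with no extra logarithmic factor.
2. We determine the minimax risk over classes defined by a tail index and an approximation profile, and the rule attains it adaptively. When the tail is as smooth as ES, the risk is $n^{-2s/(2s+1)}+n^{-2a}$, apart from a necessary logarithm when the exponents coincide.
3. We answer the tuning question. Least-squares validation selects weights and Huber parameters optimally whenever the oracle risk dominates an explicit remainder. However, the Huber oracle itself cannot beat (1) in the worst case.

The upper bounds require a regular design and include an additive first-stage error. The minimax lower bound requires a localized basis, and the Huber lower bound concerns piecewise polynomials.

The closest precursor known to us is Wang et al. (2021), who use different Huber parameters for the intercept and the slopes. Residual-based estimators also separate the regression curves from the error tail (Martins-Filho, Yao and Torero, 2018). They rely on a location-scale structure, which we do not assume. Combining differences of fits at different accuracies is the principle of multilevel Monte Carlo (Heinrich, 2001). Our selection criterion follows Goldenshluger and Lepski (2011). The main new technical step is Lemma S.2, which controls all blocks at once using only the observed numbers of large losses.

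Section 2 describes the procedures, Section 3 states the results, and Section 4 concludes. The proofs are in the Supplement.

## 2 Methodology

We observe i.i.d. pairs $(X_i,Y_i)$, $i=1,\dots,n$. Write $\|\cdot\|$ for the $L^2(P_X)$ norm and $\|\cdot\|_n$ for its sample version. The risk of a forecast $f$ is $\|f-e\|^2$, which contains no irreducible noise term.

The first stage supplies a VaR forecast $v$, for example by quantile model averaging. It is fitted on separate data and treated as fixed. Define
$$\widetilde Y=v(X)-\tau^{-1}\{v(X)-Y\}_+,\qquad e_v=E(\widetilde Y\mid X),\qquad \Delta=\|e_v-e\|. \tag{2}$$
We have $e_v\le e_q=e$ (Rockafellar and Uryasev, 2002). Since $\widetilde Y$ is Lipschitz in $v$, we also have $\Delta\le\|v-q\|/\tau$. If the conditional density is at most $\bar f$, then $\Delta\le\bar f\|v-q\|_{L^4}^2/(2\tau)$ (Wu et al., 2026, Section 3).

The second-stage models are nested linear spaces $V_0\subset V_1\subset\cdots$ that contain the constants and have dimensions $p_k$. We use those with $k\le K$, where $K$ is the largest index with $p_K\le n/(\log n)^3$. Let $\Pi_k$ be the population projection onto $V_k$ and $\widehat\Pi_k$ the least-squares fit. The $k$-th *block* is described by
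$$D_k=\Pi_k-\Pi_{k-1},\qquad \widehat D_k=\widehat\Pi_k-\widehat\Pi_{k-1},\qquad \Pi_{-1}=\widehat\Pi_{-1}=0.$$
Let $H_k$ be $n$ times the largest sample leverage in model $V_k$.

Fix a smooth function $\chi$ with $0\le\chi'\le1$, $\chi(y)=y$ for $y\ge-1$, and $\chi(y)=-3/2$ for $y\le-2$. Put $t_l=2^l$. For $l\ge1$, the outcome floored at *depth* $l$ is
$$Y^{(l)}=t_l\chi(Y/t_l).$$
Let $\widetilde Y^{(l)}$ be the pseudo response (2) computed from $Y^{(l)}$, and set $\widetilde Y^{(0)}=0$. Our candidate forecasts are
$$\sum_{k\le K}\sum_{l}w_{kl}\widehat f_{kl},\qquad \widehat f_{kl}=\widehat D_k\widetilde Y^{(l)} .$$
Ordinary nested averaging of a floored response uses the same $l$ in every block. Here the depth may change with $k$, and depth zero drops the block.

Let $I_1=1$ and $I_l=1\{Y<-t_{l-1}\}$ for $l\ge2$. Let $N_l$ be the sample sum of $I_l$. Define
$$S_{kl}=\frac{14}{\tau n}\sum_{j=1}^l t_j\sqrt{H_kN_j},$$
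$$\widehat l_k\in\arg\min_{l\ge0}\Big[\max_{j\ge l}\big(\|\widehat f_{kj}-\widehat f_{kl}\|_n-2S_{kj}\big)_++2S_{kl}\Big]. \tag{3}$$
The *depth-weighted forecast* is
$$\widehat e=\sum_{k\le K}\widehat f_{k\widehat l_k}.$$
The search in (3) is finite, because nothing changes once the floor lies below every observation.

Continuous weights can be chosen with a further $n$ validation observations. Let $f_1,\dots,f_M\in V_K$ be any forecasts computed from the training data. They may include the $\widehat f_{kl}$ and the Huber fits
$$\widehat h_{k,\gamma}\in\arg\min_{f\in V_k}\sum_{i=1}^n\ell_\gamma\{\widetilde Y_i-f(X_i)\},\qquad \ell_\gamma'(x)=\max\{-\gamma,\min(x,\gamma)\}.$$
Put $f_w=\sum_jw_jf_j$ for $w$ in a nonempty closed polyhedron $\mathcal W$, such as the simplex.

Divide the validation sample into $G$ groups of size $m=\lfloor n/G\rfloor$, where $1\le G\le\log n$. In each group, minimize $\sum_i\{\widetilde Y_i-f_w(X_i)\}^2$ over $\mathcal W$. Around each of the $G$ resulting forecasts, take the smallest ball that contains more than half of them, using the empirical norm of the pooled groups. Let $f_{\widehat w}$ be the forecast with the smallest such ball. For $G=1$ this is ordinary least-squares validation. For $G>1$ it is the confidence-boosting device used by Hsu and Sabato (2016).

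**Remark 1.** We floor the outcome rather than the pseudo response. If $|v|\le1$, then $\widetilde Y^{(l)}-\widetilde Y=(Y^{(l)}-Y)/\tau$ for $l\ge1$. The truncation bias therefore does not depend on the first stage, which enters our bounds only through $\Delta$.

## 3 Theoretical Results

Let $\pi_l=\operatorname{ess\,sup}E(I_l\mid X)$. Constants $c,C>0$ may depend on $\tau$, $\chi$ and the fixed constants and exponents in the assumptions. All statements hold for $n$ above a threshold of the same kind. We take $A,\Lambda\ge1$.

**Assumption 1.** $|q|\le1$, $|v|\le1$ and $\sum_{l\ge1}t_l\pi_l\le L$.

**Assumption 2.** $p_0\le\Lambda$ and $2\le p_{k+1}/p_k\le\Lambda$. For every $h\in V_k$ and every bounded $g$,
$$\|h\|_\infty^2\le\Lambda p_k\|h\|^2,\qquad \|h\,\Pi_kg\|\le\Lambda\|h\|\,\|g\|_\infty .$$

Assumption 1 fixes the units and asks for an integrable envelope of the conditional lower tails. Assumption 2 holds for piecewise polynomials of fixed degree on dyadic cubes of $[0,1]^d$, when the design density is bounded above and below. There $\Pi_k$ is bounded in the supremum norm. It also holds for the first $2^k$ of a sequence of independent, standardized, uniformly bounded predictors, intercept included. There the $L^4$ and $L^2$ norms are equivalent on $V_k$.

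Define the truncation biases and their sizes in each block by
$$b_0=-e,\qquad b_l=\tau^{-1}E(Y^{(l)}-Y\mid X)\quad(l\ge1),\qquad B_{kl}=\sup_{j\ge l}\|D_kb_j\|.$$
Also put
$$\sigma_l=\sum_{j=1}^lt_j\sqrt{\pi_j},\qquad \varepsilon_n=\sum_{j\ge1}t_j\min\{\sqrt{\pi_j/n},\,\pi_j\}.$$
Let $\mathcal G$ be the event that $\frac12\|f\|^2\le\|f\|_n^2\le2\|f\|^2$ for all $f\in V_K$.

**Theorem 1.** *Under Assumptions 1 and 2, $P(\mathcal G)\ge1-1/n$ and*
$$E\big[\|\widehat e-e\|1_{\mathcal G}\big]\le C\Big[\Big\{\sum_{k\le K}\inf_{l\ge0}\Big(B_{kl}^2+\frac{\sigma_l^2p_k}{n}\Big)\Big\}^{1/2}+\varepsilon_n+\Delta\Big]+\|e-\Pi_Ke\|.$$

Every block achieves its own best trade-off between bias and variance, and no model needs to be correct. The remainder $\varepsilon_n$ depends on neither the number nor the dimensions of the models. It tends to zero for each distribution satisfying Assumption 1. If $\pi_l\le Ct_l^{-\alpha}$, it is $O(n^{-a})$ for $1<\alpha<2$ and $O(n^{-1/2})$ for $\alpha>2$.

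We next show that this bound is sharp under infinite variance. Fix $\alpha\in(1,2)$. A *profile* is a nonnegative array $\omega=(\omega_{kl})_{k\ge1,\,l\ge0}$, nonincreasing in $l$, such that
$$\omega_{kl}\le At_l^{1-\alpha},\qquad \sum_k\omega_{k0}\le A.$$
For the given design, let $\mathcal P(\alpha,\omega)$ consist of the laws for which $|q|\le1$, $e$ lies in the closure of $\bigcup_kV_k$, and
$$P(Y<-t\mid X)\le At^{-\alpha}\quad(t\ge1),\qquad \|D_kb_l\|\le\omega_{kl}\quad(k\ge1,\ l\ge0).$$
The tail condition alone gives $\|D_kb_l\|\le Ct_l^{1-\alpha}$, so the profile records any further decay. Put $\rho_{k0}=0$ and $\rho_{kl}=t_l^{1-\alpha/2}\sqrt{p_k/n}$ for $l\ge1$, and define
$$\mathcal R_n=n^{-2a}+\sum_{k\ge1}\min_{l\ge0}(\omega_{kl}^2+\rho_{kl}^2).$$

**Assumption 3.** For each $k\ge1$, the range of $D_k$ contains at least $p_k/\Lambda$ functions $\phi_{ki}$ with disjoint supports, $|\phi_{ki}|\le1$, and $(\Lambda p_k)^{-1}\le\|\phi_{ki}\|^2\le\Lambda/p_k$.

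Piecewise polynomials satisfy this condition, with one function for each cube of level $k-1$.

**Theorem 2.** *Let Assumption 2 hold, let $1<\alpha<2$, and let $\omega$ be a profile.*

*(i) If $\mathcal R_n\le(\log n)^{-3}$, then for every law in $\mathcal P(\alpha,\omega)$, every $|v|\le1$ and every $\lambda\ge1$,*
$$P\big\{\|\widehat e-e\|>C\lambda(\mathcal R_n^{1/2}+\Delta)\big\}\le1/\lambda+1/n.$$

*(ii) Under Assumption 3, every estimator $\widetilde e$, even one that is given $q$, satisfies*
$$\sup_{P\in\mathcal P(\alpha,\omega)}P\big\{\|\widetilde e-e\|^2\ge c\,\mathcal R_n\big\}\ge1/4 .$$

The constants do not depend on the profile beyond $A$, and $\widehat e$ uses neither $\alpha$ nor $\omega$. Under both sets of conditions it is therefore adaptively minimax whenever $\Delta^2=O(\mathcal R_n)$.

For $s>0$ and $0\le\beta\le s$, write $\mathcal P(\alpha,s,\beta)$ for the class with
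$$\omega_{kl}=A_0\min\{p_k^{-s},\ t_l^{1-\alpha}p_k^{-\beta}\},$$
where $A_0\ge1$ and $A$ is large enough for this to be a profile. The exponent $s$ measures the smoothness of ES and its floored versions. The exponent $\beta$ measures the smoothness of the deep tail relative to its size.

**Corollary 1.** *For $\mathcal P(\alpha,s,\beta)$, put $\kappa=a-\beta(1-2a)$. Under Assumption 2,*
$$\mathcal R_n\asymp\begin{cases}n^{-2as/(s+\kappa)},&\kappa>0,\\ n^{-2a}\log n,&\kappa=0,\\ n^{-2a},&\kappa<0.\end{cases}$$

At $\beta=0$ this is (1), and every $\beta>0$ gives a polynomial improvement. When $\kappa<0$, the whole ES function is estimated at the rate of a single mean. When $\beta=s$ and $\alpha>(2s+1)/(s+1)$, the rate is $n^{-2s/(2s+1)}$, as if the variance were finite. The case $\beta=s$ covers standard models.

**Proposition 1.** *Let $1<\alpha<2$ and $|q|\le1$. In each of the following cases, the law belongs to $\mathcal P(\alpha,s,s)$ for suitable constants.*

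*(a) The design density is bounded above and below on $[0,1]^d$, and $V_k$ consists of dyadic piecewise polynomials of fixed degree at least $\lceil r\rceil-1$. Moreover, $P(Y<-t\mid X)\le Ct^{-\alpha}$ for $t\ge1$, and the Hölder norms of the tail quantiles satisfy*
$$\|Q_u\|_{C^r}\le C\big(1+\inf_x|Q_u(x)|\big),\qquad 0<u\le\tau.$$
*Here $s=r/d$.*

*(b) $Y=\sum_jc_jX_j+(\sum_jd_jX_j)\eta$, with a positive scale and $|c_j|+|d_j|\le Cj^{-s-1/2}$ for some $s>1/2$. Here $X_1=1$, the other predictors are independent, standardized and uniformly bounded, and $V_k$ uses the first $2^k$ predictors. The error is independent of $X$ and satisfies $P(|\eta|>t)\le Ct^{-\alpha}$.*

Part (a) includes location-scale models with Hölder location and scale, provided the scale is bounded away from zero. It requires no smoothness of the error distribution. Part (b) is the data generating process of Wu et al. (2026) with independent bounded predictors.

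In case (a), local polynomial quantile regression gives $\Delta=O_p(n^{-r/(2r+d)})$ under the usual density conditions near $q$ (Chaudhuri, 1991). The first stage then does not affect the rate.

We now turn to the choice of weights and Huber parameters.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and condition on the training data. For every $\lambda\ge4$, with probability at least $1-(4/\lambda)^{G/2}-1/n$,*
$$\|f_{\widehat w}-e\|\le\Big(1+\frac{C\lambda}{\log n}\Big)\min_{w\in\mathcal W}\|f_w-e\|+C\lambda\big(\sqrt M\,\varepsilon_m+\Delta\big).$$
*Consequently, if $(M\varepsilon_m^2+\Delta^2)/\min_w\|f_w-e\|^2\to0$ in probability, then*
$$\frac{\|f_{\widehat w}-e\|^2}{\min_{w\in\mathcal W}\|f_w-e\|^2}=1+o_p(1).$$

Taking the candidates to be $\widehat h_{k,\gamma}$ on a grid of $\gamma$ answers the tuning question for that grid. All models may be misspecified, and the squared loss used for validation may have infinite expectation. With $G=\lfloor\log n\rfloor$ and $\lambda=4\exp(2)$, the failure probability is $O(1/n)$.

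The last theorem shows that matching the Huber oracle is not enough. Let $\mathcal H$ be the convex hull of all $\widehat h_{k,\gamma}$ with $k\le K$ and $0<\gamma\le\infty$.

**Theorem 4.** *Let $X$ be uniform on $[0,1]^d$, let $V_k$ be the dyadic piecewise polynomials of any fixed degree, and use the true VaR as first stage. For every $1<\alpha<2$, $s>0$ and $0\le\beta\le s$, there are laws $P^{(n)}\in\mathcal P(\alpha,s,\beta)$ such that*
$$P^{(n)}\Big\{\inf_{h\in\mathcal H}\|h-e\|^2\ge c\,n^{-2as/(s+a)}\Big\}\to1 .$$

For example, take $\alpha=1.6$ and $s=\beta=1$. The depth-weighted forecast has risk $O_p(n^{-2/3})$, whereas the worst-case risk of the Huber oracle is at least of order $n^{-6/11}$.

## 4 Conclusion

Under infinite variance, the amount of robustification should vary across the coefficients of an ES model. Choosing it block by block attains the minimax risk over the classes studied here, without knowledge of the tail index or the smoothness. Validation can tune a Huber second stage, but no tuning removes its polynomial worst-case loss.

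The results concern independent data and nested linear candidates. Dependent data and nonlinear learners remain to be treated. We report no numerical study, and the constant in $S_{kl}$ was chosen for a short proof and is probably conservative.

## Supplement: Proofs

### S.1 Two lemmas

**Lemma S.1.** *Under Assumption 2, the norm equivalence defining $\mathcal G$ fails with probability at most $n^{-2}$ for any sample of size $m\ge n/(2\log n)$.*

*Proof.* Let $\varphi$ be an orthonormal basis of $V_K$, written as a vector. Then $|\varphi|^2\le\Lambda p_K$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), the sample mean of $\varphi\varphi^\top$ has an eigenvalue outside $[1/2,2]$ with probability at most $2p_K\exp\{-m/(8\Lambda p_K)\}$. Finally, $m/p_K\ge(\log n)^2/2$. ∎

**Lemma S.2.** *Let Assumption 2 hold. Let $(X_i,Z_i,I_i)$ be i.i.d., with $I\in\{0,1\}$, $|Z|\le I$ and $E(I\mid X)\le\pi\le1$. Put $z=E(Z\mid X)$, $N=\sum_iI_i$, and*
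$$\xi_k=\widehat D_k(Z-\Pi_kz),\qquad x_k=\big(\|\xi_k\|_n-7\sqrt{H_kN}/n\big)_+ .$$
*Then*
$$E\Big[1_{\mathcal G}\Big(\sum_{k\le K}x_k^2\Big)^{1/2}\Big]\le C\min\{\sqrt{\pi/n},\pi\}.$$

*Proof.* Write $\mu=EN$ and $\nu=n\pi\ge\mu$. We may assume $\mu>0$. The required bound is $C\min(\sqrt\nu,\nu)/n$. Note that $|z|\le\pi$ and $\|z\|^2\le\pi\mu/n$.

*The case $N=0$.* Here $\xi_k=-\widehat D_kD_kz$, since $\widehat D_k$ annihilates $V_{k-1}$. On $\mathcal G$ this gives $\sum_k\|\xi_k\|_n^2\le2\|z\|^2$. As $P(N=0)\le\exp(-\mu)$, this case contributes at most
$$\exp(-\mu)\sqrt{2\nu\mu}/n\le C\min(\sqrt\nu,\nu)/n.$$

*The case $N\ge1$.* Fix $k$ and an orthonormal basis $\varphi$ of $V_k$. Put $\varphi_i=\varphi(X_i)$, $r_i=Z_i-\Pi_kz(X_i)$, and
$$U_k=\sum_{i\ne j}r_ir_j\varphi_i^\top\varphi_j .$$
On $\mathcal G$ we have $p_k\le H_k\le2\Lambda p_k$ and $|\varphi_i|^2\le2H_k$. Also,
$$\sum_ir_i^2\le2N+4\pi\mu\le10N+4\pi(\mu-2N)_+.$$
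Since $\|\xi_k\|_n\le\|\widehat\Pi_kr\|_n$,
$$n^2\|\xi_k\|_n^2\le2\Big|\sum_i\varphi_ir_i\Big|^2\le42H_kN+16H_k\pi(\mu-2N)_++2(U_k-p_kN)_+ .$$
Therefore
$$nx_k\le C\sqrt{p_k\pi(\mu-2N)_+}+\sqrt2\,T_k,\qquad T_k=(U_k-p_kN)_+^{1/2}1\{N\ge1\}. \tag{S.1}$$

Apply $(y-\mu)_+\le y^2/(4\mu)$ with $y=2(\mu-N)$. Since $\operatorname{Var}N\le\mu$, we get $E(\mu-2N)_+\le\min(1,\mu)$. Also $\sum_{k\le K}\sqrt{p_k}\le C\sqrt n$. The first terms in (S.1) thus have total expectation at most $C\min(\sqrt\nu,\nu)$.

For the second terms, let $\Sigma=E(r^2\varphi\varphi^\top)$. Assumption 2 gives
$$\|\Sigma\|_{\rm op}\le2\pi+2\Lambda^2\pi^2,\qquad \operatorname{tr}\Sigma\le\Lambda p_kEZ^2\le\Lambda p_k\mu/n .$$
Because $E(r\varphi)=0$,
$$EU_k^2=2n(n-1)\operatorname{tr}(\Sigma^2)\le C\nu p_k\mu=C\nu^2y_k,\qquad y_k=p_k\mu/\nu .$$
Moreover, $Ex^N\le\exp\{-\mu(1-x)\}$ for $0\le x\le1$, so
$$E\big[N^{-4}1\{N\ge1\}\big]\le E\frac{120}{(N+1)\cdots(N+4)}=20\int_0^1(1-x)^3Ex^N\,dx\le\frac{120}{\mu^4}.$$

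For every $\theta\ge0$ and $N\ge1$, we have $T_k\le|U_k|^{1/2+\theta}(p_kN)^{-\theta}$. Take $\theta=0$, and then $\theta=1$ together with Hölder's inequality. This yields
$$ET_k\le C\sqrt\nu\,\min(y_k^{1/4},y_k^{-1/4}).$$
Since $y_{k+1}\ge2y_k$, it follows that $\sum_kET_k\le C\sqrt\nu$.

Taking $\theta=3/2$ instead gives $ET_k\le C\nu^2p_k^{-1/2}$. Hence $\sum_kET_k\le C\nu$ when $\nu\le1$. Bounding the $\ell^2$ norm of $(x_k)$ by its $\ell^1$ norm completes the proof. ∎

### S.2 Proof of Theorem 1

Lemma S.1 bounds $P(\mathcal G^c)$. Define the layers $Z_j=\widetilde Y^{(j)}-\widetilde Y^{(j-1)}$ and $z_j=E(Z_j\mid X)$. The definition of $\chi$ and $|v|\le1$ give
$$\widetilde Y=\sum_{j\ge1}Z_j,\qquad |Z_j|\le(2t_j/\tau)I_j. \tag{S.2}$$
In particular, $-2L/\tau\le e_v\le e\le1$. By Remark 1,
$$\sum_{j\le l}z_j=e+b_l+(e_v-e)1\{l\ge1\}.$$

*Step 1: errors at all depths.* Work on $\mathcal G$. Apply Lemma S.2 to each $\tau Z_j/(2t_j)$, and call the resulting excesses $x_{kj}$. Put $W_k=\sum_j(2t_j/\tau)x_{kj}$. Minkowski's inequality gives
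$$E\Big[1_{\mathcal G}\Big(\sum_kW_k^2\Big)^{1/2}\Big]\le C\varepsilon_n. \tag{S.3}$$
Let $g_k=\widehat D_kD_ke$. Sum the identity $\widehat D_kZ_j=\widehat D_k(Z_j-\Pi_kz_j)+\widehat D_kD_kz_j$ over $j\le l$. For every $l$ this gives
$$\|\widehat f_{kl}-g_k\|_n\le S_{kl}+F_{kl},\qquad F_{kl}=\sqrt2\{B_{kl}+\|D_k(e_v-e)\|\}+W_k. \tag{S.4}$$

*Step 2: the selected depth.* Let $\Gamma_k(l)$ be the criterion in (3). Since $F_{kl}$ is nonincreasing and $S_{kl}$ is nondecreasing in $l$, (S.4) implies $\Gamma_k(l)\le2(F_{kl}+S_{kl})$. By its definition, the criterion also satisfies $\|\widehat f_{kj}-\widehat f_{kl}\|_n\le\Gamma_k(j)+\Gamma_k(l)$ for all $j,l$. As $\widehat l_k$ minimizes $\Gamma_k$,
$$\|\widehat f_{k\widehat l_k}-g_k\|_n\le5(F_{kl}+S_{kl})\quad\text{for every }l.$$

Put $R_k=\inf_l(B_{kl}^2+\sigma_l^2p_k/n)$, and evaluate this bound at deterministic depths approaching the infima. The errors in different blocks are orthogonal in $\|\cdot\|_n$. Minkowski's inequality gives $E[1_{\mathcal G}S_{kl}^2]\le C\sigma_l^2p_k/n$. Combining these facts with (S.3) and Bessel's inequality, we obtain
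$$E\Big[1_{\mathcal G}\Big\|\widehat e-\sum_kg_k\Big\|\Big]\le C\Big\{\Big(\sum_kR_k\Big)^{1/2}+\varepsilon_n+\Delta\Big\}.$$

*Step 3: the random design.* We have $g_k-D_ke=-\widehat\Pi_{k-1}D_ke$. Since $D_ke$ is orthogonal to $V_{k-1}$, a variance calculation gives
$$E\big[1_{\mathcal G}\|g_k-D_ke\|^2\big]\le4\Lambda(p_k/n)\|D_ke\|^2.$$
Now $B_{k0}\ge\|D_ke\|$ and $\sigma_1=2$, so $R_k^{1/2}\ge\min\{\|D_ke\|,\sqrt{p_k/n}\}$. By the Cauchy–Schwarz inequality,
$$\sum_k\sqrt{p_k/n}\,\|D_ke\|\le\sum_kR_k^{1/2}\big(\sqrt{p_k/n}+\|D_ke\|\big)\le C\Big(\sum_kR_k\Big)^{1/2}.$$
This bounds $E[1_{\mathcal G}\|\sum_kg_k-\Pi_Ke\|]$, and the triangle inequality proves the theorem. ∎

### S.3 Proof of Theorem 2

**(i)** On the class, $\pi_l\le Ct_l^{-\alpha}$. Hence Assumption 1 holds, $\sigma_l\le Ct_l^{1-\alpha/2}$, $\varepsilon_n\le Cn^{-a}$ and $|b_l|\le Ct_l^{1-\alpha}$.

Choosing $t_l\asymp n^{1/\alpha}$ bounds the term $k=0$ in Theorem 1 by $Cn^{-2a}$. For $k\ge1$, monotonicity of the profile gives $B_{kl}\le\omega_{kl}$.

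If $k>K$ and $l\ge1$, then $\rho_{kl}^2>(\log n)^{-3}\ge\mathcal R_n$. The minimum for such a block is therefore attained at $l=0$, and $\|e-\Pi_Ke\|^2\le\sum_{k>K}\omega_{k0}^2\le\mathcal R_n$. Theorem 1 and Markov's inequality give the claim.

**(ii)** We use Assouad's method (Tsybakov, 2009, Chapter 2), placing the perturbation of each block at its own depth.

Include block zero by setting $\omega_{0l}=t_l^{1-\alpha}$ and using the single function $\phi_{01}=1$. Note that $\min_l(\omega_{0l}^2+\rho_{0l}^2)\ge n^{-2a}$. Define
$$J_k=\min\{l\ge1:\rho_{kl}\ge\omega_{kl}\},\qquad \delta_k=\min(\omega_{k,J_k-1},\rho_{kJ_k}).$$
Considering $l=J_k-1$ and $l=J_k$ shows that $\min_l(\omega_{kl}^2+\rho_{kl}^2)\le2\delta_k^2$. We may thus keep a finite set of blocks with $\sum_k\delta_k^2\ge\mathcal R_n/4$.

*Construction.* For signs $\theta_{ki}\in\{-1,1\}$ and a small constant $c_1\in(0,1]$, put
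$$h_j(x)=c_1t_j^{\alpha-1}\sum_{k:J_k=j}\delta_k\sum_i\theta_{ki}\phi_{ki}(x),\qquad j\ge1 .$$
We claim that $|h_j|\le Cc_1$. For $j=1$, this follows from the summability of $\omega_{k0}$. For $j\ge2$, the relation $J_k=j$ implies $\rho_{k,j-1}<At_{j-1}^{1-\alpha}$, and hence $\sqrt{p_k/n}\le Ct_j^{-\alpha/2}$. The dimensions grow geometrically, so
$$t_j^{\alpha-1}\sum_{k:J_k=j}\delta_k\le t_j^{\alpha/2}\sum_{k:J_k=j}\sqrt{p_k/n}\le C.$$
Choose $c_1$ so that $|h_j|\le1/2$.

Given $X=x$, let $Y=-t_j$ with probability $(\tau/16)t_j^{-\alpha}\{1+h_j(x)\}$ for each $j\ge1$. Add an atom at $-1$ that brings the total mass to $\tau/2$. This atom has mass at least $\tau/4$. Spread the remaining mass uniformly on $(-1,1)$.

*Membership.* The tail condition holds, and $q$ is the same constant in $(-1,1)$ for all signs. Up to a constant that does not depend on the signs,
$$e=-\frac{c_1}{16}\sum_k(1-t_{J_k}^{-1})\,\delta_k\sum_i\theta_{ki}\phi_{ki}. \tag{S.5}$$
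The floor at depth $l$ leaves the atom $-t_j$ unchanged if $j\le l$, and moves it by at most $t_j$ otherwise. For $k\ge1$ it follows that $D_kb_l=0$ when $l\ge J_k$. When $l<J_k$, we have $\|D_kb_l\|\le\delta_k\le\omega_{kl}$. Each law therefore belongs to $\mathcal P(\alpha,\omega)$.

*Testing.* Changing one sign $\theta_{ki}$ affects only the atoms $-t_{J_k}$ and $-1$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, the divergence between the two samples is at most
$$Cc_1^2\,n\,t_{J_k}^{\alpha-2}\delta_k^2\|\phi_{ki}\|^2\le Cc_1^2 .$$
For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/5$. Under independent uniform signs, every estimate of $\theta_{ki}$ is then wrong with probability at least $2/5$.

The functions in (S.5) are orthogonal. Rounding the coefficients of $\widetilde e$ gives estimates $\widetilde\theta_{ki}$ with
$$\|\widetilde e-e\|^2\ge c\sum_{k,i}\delta_k^2\|\phi_{ki}\|^2\,1\{\widetilde\theta_{ki}\ne\theta_{ki}\}.$$
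The weights in this sum total at least $c\mathcal R_n$. The weighted fraction of wrong signs lies in $[0,1]$ and has mean at least $2/5$. It is therefore at least $1/5$ with probability at least $1/4$. The same holds for at least one fixed choice of signs. ∎

### S.4 Proofs of Corollary 1 and Proposition 1

*Corollary 1.* Write $p=p_k$. If $p^{1+2\beta}\le n$, then
$$\min_{l\ge1}\big\{t_l^{1-\alpha}p^{-\beta}+t_l^{1-\alpha/2}\sqrt{p/n}\big\}\asymp n^{-a}p^\kappa,$$
with the minimum at $t_l^\alpha\asymp n/p^{1+2\beta}$. Otherwise, both $\sqrt{p/n}$ and $n^{-a}p^\kappa$ exceed $p^{-\beta}\ge p^{-s}$. In either case the $k$-th summand of $\mathcal R_n$ has order $\min(p_k^{-2s},n^{-2a}p_k^{2\kappa})$. Summing over the geometric sequence $p_k$ gives the three rates. ∎

*Proposition 1(a).* Put $n_u=\|Q_u\|_{C^r}$. The tail bound and $Q_u\le q\le1$ give $n_u\le Cu^{-1/\alpha}$ for $u\le\tau$. Thus $\|e\|_{C^r}\le C$. For $l\ge1$ and $t=t_l$,
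$$b_l=\frac1\tau\int_0^\tau\{t\chi(Q_u/t)-Q_u\}\,du .$$
Fix a large constant $C_1$. There are three cases for the integrand.

- If $n_u\le t$, it vanishes.
- If $t<n_u\le C_1t$, its Hölder norm is at most $Ct$, because $\chi$ is smooth.
- If $n_u>C_1t$, the hypothesis forces $Q_u\le-2t$ everywhere. The integrand is then $-3t/2-Q_u$, with norm at most $Cn_u$.

Hence $\|b_l\|_{C^r}\le C\int_0^\tau n_u1\{n_u>t\}\,du\le Ct^{1-\alpha}$. Taylor approximation on the cubes of level $k-1$ gives $\|D_kb_l\|\le Ct_l^{1-\alpha}p_k^{-r/d}$ for all $l\ge0$. ∎

*Proposition 1(b).* The location and scale are bounded because $s>1/2$, which gives the tail condition. The function $e$ is linear, with coefficients of size $O(j^{-s-1/2})$.

For $l\ge1$, $b_l$ is a function of the location and scale. On bounded sets its Lipschitz constant is at most
$$C\,E\big[(1+|\eta|)1\{C(1+|\eta|)>t_l\}\big]\le Ct_l^{1-\alpha}.$$
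For $j\ge2$, the value of $b_l$ with $X_j$ replaced by zero is independent of $X_j$. Subtracting it gives $|E(X_jb_l)|\le Ct_l^{1-\alpha}(|c_j|+|d_j|)$. Summing squares over block $k$ proves the claim. ∎

### S.5 Proof of Theorem 3

Let $f^*$ be the projection of $e$ onto the closed convex set $\{f_w:w\in\mathcal W\}$. Let $\psi$ be an orthonormal basis of the span of the candidates. Then $E|\psi|^2\le M$ and $|\psi|^2\le\Lambda p_K$. For group $g$, with empirical measure $P_g$, put
$$\zeta_g=\big|(P_g-P)\{(\widetilde Y-f^*)\psi\}\big|.$$
Using either the second or the first moment in (S.2),
$$E|(P_g-P)(Z_j\psi)|\le Ct_j\sqrt M\min\{\sqrt{\pi_j/m},\pi_j\}.$$
Write $\widetilde Y-f^*=\sum_jZ_j-e+(e-f^*)$. Since $e$ is bounded and $\varepsilon_m\ge m^{-1/2}$,
$$E\zeta_g\le C\sqrt M\,\varepsilon_m+\sqrt{\Lambda p_K/m}\,\|e-f^*\|\le C\sqrt M\,\varepsilon_m+\frac{C\|e-f^*\|}{\log n}=:\bar\zeta .$$

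By Lemma S.1, the norm equivalence holds in all groups with probability at least $1-1/n$. Work on this event, and let $h$ be the fit of group $g$ minus $f^*$. The first-order conditions for the two projections are $P_gh^2\le P_g\{(\widetilde Y-f^*)h\}$ and $P\{(e-f^*)h\}\le0$. Thus
$$\tfrac12\|h\|^2\le(\zeta_g+\Delta)\|h\|.$$

The $\zeta_g$ are independent, and each exceeds $\lambda\bar\zeta$ with probability at most $1/\lambda$. The probability that at least half do so is at most $2^G\lambda^{-G/2}$.

Otherwise, more than half of the fits lie within $R=2\sqrt2(\lambda\bar\zeta+\Delta)$ of $f^*$ in the pooled norm. The selected ball then has radius at most $2R$ and contains one of these fits. So $f_{\widehat w}$ lies within $3R$ of $f^*$ in that norm. Norm equivalence and the triangle inequality give the first claim. Letting $\lambda\to\infty$ sufficiently slowly gives the second. ∎

### S.6 Proof of Theorem 4

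*The law.* Choose $k$ with $p_k\asymp n^{a/(s+a)}$, and put $\delta=p_k^{-s}$. Take $f$ in the range of $D_k$, of the same shape on every cube of level $k-1$, with $|f|\le\delta$ and $\|f\|\ge c\delta$.

Let $u$ be the number of these cubes divided by $4n$, and put $T=u^{-1/\alpha}$. Then $uT=u^a\asymp\delta\asymp n^{-as/(s+a)}$. Independently of $X$, let $Y=-T$ with probability $u$, and otherwise let $Y=f(X)$. For large $n$,
$$q=f,\qquad e=(1-u/\tau)f-uT/\tau .$$
Every $b_l$ with $l\ge1$ is constant, so this law belongs to $\mathcal P(\alpha,s,\beta)$.

With probability tending to one, $\mathcal G$ holds and at most $2nu$ observations equal $-T$. Work on this event. Then $n^{-1}\sum_i|\widetilde Y_i|\le C\delta$. Let $\mathcal C$ be the union of the cubes of level $k-1$ that contain no such observation. Its measure is at least $1/2$.

*Large models.* The Huber criterion separates over cubes. On $\mathcal C$ the pseudo responses equal $f(X_i)$. If $k'\ge k$, then $f\in V_{k'}$ attains zero loss there, and the event $\mathcal G$ makes this minimizer unique. Hence $\widehat h_{k',\gamma}=f$ on $\mathcal C$ for every $\gamma$.

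*A bound for every Huber fit.* Let $g$ be a fit on one cube of its partition, and suppose $b=\sup|g|>0$ there. Put $b_\gamma=\min(b,\gamma)$. For $|x|\le b$ and all $y$,
$$\ell_\gamma'(x-y)\,x\ge\frac{b_\gamma}{2b}x^2-4b_\gamma|y|. \tag{S.6}$$
Indeed, if $|y|\le|x|/2$, the left side is at least $|x|\min(|x|/2,\gamma)\ge b_\gamma x^2/(2b)$. If $|y|>|x|/2$, its absolute value is at most $3b_\gamma|y|$, while $b_\gamma x^2/(2b)\le b_\gamma|y|$.

The first-order condition on the cube is $\sum_i\ell_\gamma'\{g(X_i)-\widetilde Y_i\}g(X_i)=0$. By (S.6), the sample averages within the cube satisfy
$$\operatorname{avg}g^2\le8b\operatorname{avg}|\widetilde Y|.$$
On $\mathcal G$, the cube's sample frequency is comparable to its volume, and $b^2\le C\operatorname{avg}g^2$. Thus $b\le C\operatorname{avg}|\widetilde Y|$. Summing over cubes gives $\|\widehat h_{k',\gamma}\|_{L^1}\le C\delta$, uniformly in $k'$ and $\gamma$.

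*Convex combinations.* Suppose that $h\in\mathcal H$ puts total weight $w$ on the models with $k'<k$. On $\mathcal C$ it equals $(1-w)f+wg$, where $g\in V_{k-1}$ and $\|g\|_{L^1}\le C\delta$. There,
$$h-e=(u/\tau-w)f+(wg+uT/\tau).$$
The two terms are orthogonal in $L^2(\mathcal C)$. Fix a small constant $c_2>0$.

- If $w\ge c_2$, the first term has norm at least $c\delta$, because $u\to0$.
- If $w<c_2$, the second term has $L^1(\mathcal C)$ norm at least $uT/(2\tau)-Cc_2\delta\ge c\delta$.

In both cases $\|h-e\|\ge c\delta$. ∎
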